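\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathcal R}
\newcommand{\sigS}{\mathcal S}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\ev}[1]{[\![#1]\!]}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Uniform Approximation of Higher-Arity\\ Vapnik-Chervonenkis Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the approximation theorem of Adams and Nobel from VC classes to
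families of finite VC$_k$ dimension in a product of $k$ probability spaces.
Given $\epsilon>0$, there is a single finite partition for which each set in
the family has boundary of measure at most $\epsilon$, once the partition is
refined by finitely many sets that depend on only $k-1$ coordinates. The case
$k=1$ is the original theorem. For $k\ge2$, earlier results under this
hypothesis give approximation in measure. For Borel families in products of
Polish spaces we find the exact condition: the approximation is possible
under every product measure if and only if the family shatters no product of
Cantor sets. This extends van Handel's characterization of finite bracketing
to every arity. Corollaries include a uniform Lusin property, and packing and
regularity lemmas in which the error on most cells is an arbitrary function
of the size of the partition.
\end{abstract}

\section{Introduction}

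Let $(\Omega,\sigS,\mu)$ be the product of probability spaces
$(X_i,\sigS_i,\mu_i)$, $i\in[k]=\{1,\ldots,k\}$, and let $\C\subseteq\sigS$.
A box of side $d$ is a set $D=D_1\times\cdots\times D_k$ with
$D_i\subseteq X_i$ and $|D_i|=d$. It is shattered by $\C$ if each of its
subsets has the form $C\cap D$ with $C\in\C$. The VC$_k$ dimension
$\dim_k(\C)$ is the supremum of the sides of the shattered boxes
\cite{CPT19}. Thus $\dim_1$ is the usual Vapnik-Chervonenkis (VC) dimension.
For $k\ge2$, finiteness of $\dim_k$ is much weaker than finiteness of the VC
dimension. For instance, the family of all measurable rectangles in the unit
square has $\dim_2=1$.

For a finite measurable partition $\pi$ of $\Omega$ and $\delta\ge0$, put
\[
\partial_\delta(C:\pi)\ =\ \bigcup\,\{A\in\pi:\
\min(\mu(A\cap C),\,\mu(A\cap C^c))>\delta\,\mu(A)\}.
\]
The set $\partial(C:\pi)=\partial_0(C:\pi)$ is the $\pi$-boundary of $C$. It
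can only shrink when $\pi$ is refined. Adams and Nobel \cite{AN12} proved that
every VC class is \emph{finitely approximable}, meaning that
$\inf_\pi\sup_{C\in\C}\mu(\partial(C:\pi))=0$.

The example of rectangles shows that $\dim_k$ does not control sets of lower
arity, so these must be allowed to vary with $C$. A \emph{cylinder} in
direction $i$ is a measurable set whose indicator does not depend on the $i$th
coordinate. A \emph{cylinder intersection} is a set $R_1\cap\cdots\cap R_k$ in
which $R_i$ is a cylinder in direction $i$. Let $\R_r$ be the collection of
joins (common refinements) $\rho_1\vee\cdots\vee\rho_k$, where $\rho_i$ is a
partition of $\Omega$ into at most $r$ cylinders in direction $i$, and let
$\R=\bigcup_r\R_r$. We say that a finite measurable partition $\pi$ is
\emph{$\epsilon$-good} for $\C$ if the following two conditions hold.
\begin{itemize}
\item[(a)] For each $C\in\C$ there is $\rho\in\R$ with
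$\mu(\partial(C:\pi\vee\rho))\le\epsilon$.
\item[(b)] For each function $\delta:\N\to(0,1)$ there is $M<\infty$ such that
for each $C\in\C$ there are $r\le M$ and $\rho\in\R_r$ with
$\mu(\partial_{\delta(r)}(C:\pi\vee\rho))\le\epsilon$.
\end{itemize}
The family $\C$ is \emph{$k$-approximable} if it has an $\epsilon$-good
partition for every $\epsilon>0$. The main theorem can now be stated.

\begin{thm}\label{Main}
Let $\C$ be any family of measurable sets in a product of $k$ probability
spaces. Then either (i) $\C$ is $k$-approximable or (ii) $\dim_k(\C)=\infty$.
\end{thm}

When $k=1$ the only member of $\R$ is the trivial partition, and (a) implies
(b). In that case Theorem \ref{Main} is exactly Theorem 1 of \cite{AN12}. In
general, (a) asks for no error at all on most cells. Condition (b) permits an
arbitrarily small error and in return bounds the number of cylinders, with the
same $\pi$ serving for every function $\delta$. The two conditions cannot be
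merged: the remark that closes the paper shows that for $k=2$ the number of
cylinders in (a) cannot be bounded uniformly over $\C$.

The alternatives in Theorem \ref{Main} can hold together. For Borel families
they become exclusive if finite boxes are replaced by infinite ones and all
product measures are considered. If the $X_i$ are Polish, a \emph{Cantor box}
is a product $D=D_1\times\cdots\times D_k$ in which each $D_i\subseteq X_i$ is
homeomorphic to $\{0,1\}^{\N}$. We say that $\C$ shatters $D$ if every
relatively clopen subset of $D$ has the form $C\cap D$ with $C\in\C$. We call
$\C$ \emph{totally bounded modulo cylinders} if for each $\epsilon>0$ there are
a finite partition $\pi$ and $M<\infty$ such that each $C\in\C$ differs by a
set of measure at most $\epsilon$ from a union of cells of $\pi\vee\rho$, for
some $\rho\in\R_M$.

\begin{thm}\label{Exact}
Let $X_1,\ldots,X_k$ be Polish spaces and let $\C$ be any family of Borel
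subsets of their product. The following are equivalent.
\begin{itemize}
\item[(i)] $\C$ is $k$-approximable under every product of Borel probability
measures.
\item[(ii)] $\C$ is totally bounded modulo cylinders under every such product.
\item[(iii)] $\C$ shatters no Cantor box.
\end{itemize}
\end{thm}

Two earlier works are closest to these results. For $k=1$, van Handel
\cite{vH13} showed that a separable, uniformly bounded class on a standard
space has finite bracketing numbers for every measure if and only if it is
totally bounded in $L_1$ for every measure, and if and only if it contains no
Boolean $\sigma$-independent sequence. The case $k=1$ of Theorem \ref{Exact} is
a form of his theorem; the new content of Theorems \ref{Main} and \ref{Exact}
lies in the cases $k\ge2$. For general $k$, the packing lemma of Chernikov and
Towsner \cite{CT20,CT25} shows that a family of finite VC$_k$ dimension is
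totally bounded modulo cylinders. Theorem \ref{Main} strengthens this
conclusion in the way that \cite{AN12} strengthens the finiteness of the
covering numbers of a VC class. For a fixed measure the two conclusions
differ. By the Borel-Cantelli lemma, independent sets of measures $1/n$,
$n\ge2$, form a totally bounded family that is not finitely approximable.

Quantitative regularity lemmas for bounded VC$_2$ dimension appear in
\cite{Terry23,GSW25}. There the density on most cells is within a fixed
distance of $0$ or $1$. Exactly homogeneous cells have been obtained under
model-theoretic assumptions of distal type \cite{CS18,CW26,Tong26}. We make no
such assumption. On the other hand, our arguments give no explicit bounds, and
unlike those of \cite{CT20} they do not build the partitions from finitely many
members of $\C$ and their sections.

\medskip

We prove Theorem \ref{Main} in a wider setting, which is needed both in its
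proof and in its applications. First, sets may be replaced by \emph{pairs}
$C=(C^0,C^1)$ of disjoint measurable sets, an ordinary set $C$ being identified
with $(C^c,C)$. Boundaries of pairs are defined with $C^0,C^1$ in place of
$C^c,C$. A family of pairs shatters a finite box $D$ if for each $E\subseteq D$
it has a member with $E\subseteq C^1$ and $D\setminus E\subseteq C^0$.

Second, the product $\sigma$-fields may be enlarged. A \emph{typed set} is a
finite set $V$ with a map ${\rm type}:V\to[k]$, and we write
$X^V=\prod_{v\in V}X_{{\rm type}(v)}$. A \emph{graded probability space}
\cite{Keisler85,CT20} assigns to each typed set a probability space
$(X^V,\sigS_V,\mu_V)$, subject to two axioms.
\begin{itemize}
\item Each type-preserving injection $W\to V$ induces a measurable,
measure-preserving map $X^V\to X^W$.
\item Fubini's theorem holds. That is, if $f$ is bounded and measurable on
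$X^{V\sqcup W}$, then each section $f(\cdot,w)$ is measurable, and
$w\mapsto\int f(\cdot,w)\,d\mu_V$ is measurable with integral
$\int f\,d\mu_{V\sqcup W}$.
\end{itemize}
We write $(\Omega,\sigS,\mu)$ for the space assigned to $V=[k]$, where $i$ has
type $i$. Ordinary products are graded spaces, so the next result contains
Theorem \ref{Main}.

\begin{thm}\label{General}
In any graded probability space, a family of pairs with finite VC$_k$ dimension
is $k$-approximable.
\end{thm}

The proof keeps the outline of \cite{AN12}: one takes a limit of large
boundaries and uses it to select members of $\C$ in stages. Taking the limit
over all finite partitions, and passing to compact subsets in the Polish case,
are devices from \cite{vH13}, which in turn draws on Bourgain, Fremlin and
Talagrand \cite{BFT78}. The obstacle for $k\ge2$ is that the points of a box
share coordinates, so the weak limit of the boundaries does not determine the
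limiting probability that they contain a box. We therefore retain the whole
limit, as a set in an ultrapower, and show that it can be traded for sets in
the original space (Lemma \ref{Key}). This is the main new step. Its tools, box
norms and conditional independence over lower-arity $\sigma$-fields, come from
work on hypergraph removal \cite{Gowers07,Tao07,ES12}.

\subsection{Overview}

Section \ref{Brack} derives a Lusin property for families of sets and a
bracketing result for families of functions. Section \ref{Reg} recalls the
facts we need about ultraproducts and obtains bounds that do not depend on the
measure. Theorems \ref{General} and \ref{Exact} are proved in Section
\ref{Proofs}.

\section{Bracketing of VC$_k$ Classes of Sets and Functions}
\label{Brack}

In this section $\Omega$ is an ordinary product of probability spaces.

\subsection{VC$_k$ Classes of Sets}

For $k=2$ the next corollary says that, once a single small set is removed,
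every member of $\C$ is almost everywhere a countable union of rectangles. For
countable families this is a form of Lusin's theorem. Here $\C$ may have any
cardinality.

\begin{cor}
Let $k\ge2$ and $\dim_k(\C)<\infty$. For each $\epsilon>0$ there is a set $K$
with $\mu(K)>1-\epsilon$ such that every $C\in\C$, and likewise its complement,
agrees almost everywhere on $K$ with a countable union of cylinder
intersections.
\end{cor}

\begin{pf}
Let $\pi_n$ be $1/n$-good, and list the cells of all the $\pi_n$ as
$A_1,A_2,\ldots$. Choose finite unions $A_j'$ of measurable product sets with
$\sum_j\mu(A_j\triangle A_j')<\epsilon$, and let $K$ be the complement of
$\bigcup_j(A_j\triangle A_j')$. Given $C$, choose $\rho_n$ for $\pi_n$ as in
(a). Let $O$ be the union, over all $n$, of the cells of $\pi_n\vee\rho_n$ that
lie almost everywhere in $C$. Then $O\setminus C$ is null, and
$\mu(C\setminus O)\le1/n$ for every $n$. Each cell $A_j\cap R$ used in $O$
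agrees on $K$ with $A_j'\cap R$, which is a finite union of cylinder
intersections because $k\ge2$. The same argument applies to $C^c$.
\end{pf}

\subsection{Families of Functions}

Let $\F$ be a family of measurable functions $f:\Omega\to[0,1]$, and fix a
scale $\gamma>0$. For real $\alpha$, let $\C_\alpha$ be the family of pairs
$(\{f\le\alpha\},\{f\ge\alpha+\gamma\})$ with $f\in\F$. The passage from
boundaries to brackets below follows Lemma 2.2 of \cite{vH13}.

\begin{prop}
Assume that every $\C_\alpha$ has finite VC$_k$ dimension. For each
$\epsilon>0$ there is a finite partition $\pi$ with the following property. For
each $f\in\F$ there are $\rho\in\R$ and functions $g,h$, constant on the cells
of $\pi\vee\rho$, such that $g\le f\le h$ almost everywhere and
$\int(h-g)\,d\mu\le\gamma+\epsilon$.
\end{prop}

\begin{pf}
Fix an integer $N\ge2/\epsilon$. By Theorem \ref{General}, each of the families
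$\C_{j/N}$, $1\le j\le N+1$, has an $\epsilon/(2N+2)$-good partition. Let $\pi$
be the join of these partitions. Given $f$, let $\rho$ be the join of the $N+1$
members of $\R$ supplied by (a). On each non-null cell $A$ of $\pi\vee\rho$,
let $g$ and $h$ be the essential infimum and supremum of $f$; on null cells put
$g=h=0$. The $N+1$ boundaries have total measure at most $\epsilon/2$. If $A$
is non-null and lies in none of them, take the least $j$ with $j/N>g$ on $A$.
Then $\mu(A\cap\{f\le j/N\})>0$, so $\mu(A\cap\{f\ge j/N+\gamma\})=0$. Hence
$h-g\le\gamma+1/N$ on $A$, and the bound follows.
\end{pf}

\section{Uniform Packing and Regularity Lemmas}
\label{Reg}

Suppose that a graded space is given for each $\lambda$ in an index set
$\Lambda$. Let $\U$ be an ultrafilter on $\Lambda$ that is countably
incomplete, that is, not closed under countable intersections. Let $X_i^*$ be
the ultraproduct of the $i$th factors, with points written $[x_\lambda]$.
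Measurable sets $A_\lambda$ define the \emph{internal} set
$[A_\lambda]=\{[x_\lambda]:x_\lambda\in A_\lambda\text{ for $\U$-most }\lambda\}$.
Uniformly bounded measurable functions $f_\lambda$ define the function
$[f_\lambda]:[x_\lambda]\mapsto\lim_\U f_\lambda(x_\lambda)$. We use the
following standard properties of the Loeb measure; see
\cite{Loeb75,Keisler85}, and also \cite{ES12} and \cite[Section 9.3]{CT20}.

\begin{lem}\label{Loeb}
The sets $X_i^*$ carry a graded probability space whose $\sigma$-fields
$\sigS_V^*$ are generated by the internal sets, and whose measures satisfy
$\int[f_\lambda]\,d\mu_V^*=\lim_\U\int f_\lambda\,d\mu_{\lambda,V}$. Every
measurable set agrees almost everywhere with an internal set, and every bounded
measurable function agrees almost everywhere with some $[f_\lambda]$.
\end{lem}

The section of $[f_\lambda]$ at $[w_\lambda]$ is
$[f_\lambda(\cdot,w_\lambda)]$, so integration over some of the variables also
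commutes with ultraproducts. Ultraproducts of pairs, and of partitions with a
fixed number of labeled (possibly empty) cells, are taken term by term. By
Lemma \ref{Loeb}, each finite measurable partition agrees almost everywhere
with one of the form $[\pi_\lambda]$.

\begin{lem}\label{Transfer}
Let $C=[C_\lambda]$, $\pi=[\pi_\lambda]$ and $\rho\in\R_r$ be given in the
ultraproduct, and let $\delta>0$. Then there are $\rho_\lambda\in\R_r$ with
\[
\lim_\U\mu_\lambda(\partial_\delta(C_\lambda:\pi_\lambda\vee\rho_\lambda))
\ \le\ \mu^*(\partial(C:\pi\vee\rho)).
\]
\end{lem}

\begin{pf}
Apply Lemma \ref{Loeb} on each typed set $[k]\setminus\{i\}$. After a change on
a null set, this gives $\rho=[\rho_\lambda]$ with $\rho_\lambda\in\R_r$. Let
$A=[A_\lambda]$ be a cell of $\pi\vee\rho$ with $\mu^*(A\cap C^s)=0$ for some
$s\in\{0,1\}$. Either $\lim_\U\mu_\lambda(A_\lambda)=0$, or
$\mu_\lambda(A_\lambda\cap C_\lambda^s)\le\delta\mu_\lambda(A_\lambda)$ for
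$\U$-most $\lambda$. In both cases the cell contributes nothing to the left
side.
\end{pf}

If $\pi$ is allowed to depend on $\delta$, then the bound in (b) can be made
independent of the measure and of the family, and it can be made to bound
$|\pi|$ as well. For constant $\delta$ the next theorem follows from the
packing lemma of \cite{CT20}.

\begin{thm}\label{Packing}
Given $k,d\in\N$, $\epsilon>0$ and $\delta:\N\to(0,1)$, there is $M$ with the
following property. For every family $\C$ with $\dim_k(\C)\le d$ in any product
of $k$ probability spaces, there is a partition $\pi$ such that for each
$C\in\C$ there are $r$ with $|\pi|\le r\le M$ and $\rho\in\R_r$ satisfying
$\mu(\partial_{\delta(r)}(C:\pi\vee\rho))\le\epsilon$.
\end{thm}

\begin{pf}
Suppose that $\C_n$ is a counterexample for $M=n$, and form the ultraproduct
along a non-principal ultrafilter on $\N$. The family of all sets $[C_n]$ with
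$C_n\in\C_n$ has VC$_k$ dimension at most $d$, since the shattering of a finite
box involves only finitely many membership relations. By Theorem \ref{General}
it has an $\epsilon/2$-good partition $\pi=[\pi_n]$, say with $s$ labeled
cells. Choose $C_n\in\C_n$ for which $\pi_n$ fails the conclusion with $M=n$.
By (a) there are $r\ge s$ and $\rho\in\R_r$ with
$\mu^*(\partial([C_n]:\pi\vee\rho))\le\epsilon/2$. Lemma \ref{Transfer},
applied with the number $\delta(r)$, contradicts the choice of $C_n$ for some
$n\ge r$.
\end{pf}

The same kind of error term can be obtained in the regularity lemma of
\cite{CT20} for $(k+1)$-ary relations. This needs only the first step of the
proof in Section \ref{Proofs}.

\begin{prop}
Given $k,d,\epsilon,\delta$ as above, there is $M$ with the following property.
Let $E$ be a measurable set in a product of $k+1$ probability spaces, and
suppose that its sections $E_z$, $z\in X_{k+1}$, form a family of VC$_k$
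dimension at most $d$. Then the $(k+1)$-fold product has a partition
$\rho\in\R_r$ with $r\le M$ and $\mu(\partial_{\delta(r)}(E:\rho))\le\epsilon$.
\end{prop}

\begin{pf}
Otherwise, by Lemma \ref{Transfer}, an ultraproduct $E$ of counterexamples has
$\mu^*(\partial(E:\rho))\ge\epsilon$ for every $\rho\in\R$. Apply Lemma
\ref{Switch} below with $k+1$ factors and trivial $\pi$. The resulting set $G$
has positive measure. By (\ref{double}), the array with all entries equal to
$G$ has positive probability at every level. Hence $E$ realizes every pattern
on $(k+1)$-dimensional boxes of every size. In particular its sections shatter
a box of side $d+1$. This property passes to one of the counterexamples, which
is a contradiction.
\end{pf}

\section{Proof of the Main Theorems}
\label{Proofs}

We describe random boxes by arrays of sets. For $\ell\ge0$ let
$V_\ell=[k]\times\{0,1\}^\ell$, typed by its first coordinate, and let
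$\Gamma_\ell=(\{0,1\}^\ell)^k$. We identify $a\in\Gamma_\ell$ with the subset
$\{(i,a_i):i\in[k]\}$ of $V_\ell$. Each $x\in X^{V_\ell}$ then determines
points $x_a\in\Omega$. An \emph{array} of level $\ell$ is a family
$B=(B_a)_{a\in\Gamma_\ell}$ of measurable subsets of $\Omega$. Its event and
its probability are
\[
\ev{B}=\{x\in X^{V_\ell}:x_a\in B_a\text{ for all }a\},
\qquad t(B)=\mu_{V_\ell}(\ev{B}).
\]
Inclusions and intersections of arrays are taken entry by entry. For a set $G$,
a pair $C$ and a \emph{pattern} $\sigma:\Gamma_\ell\to\{0,1\}$, write
$B\cap G=(B_a\cap G)_a$ and $B\cap C^\sigma=(B_a\cap C^{\sigma(a)})_a$. A
\emph{$\pi$-array} is an array whose entries are unions of cells of $\pi$.

For $a\in\Gamma_{\ell+1}$, let $a^-\in\Gamma_\ell$ be obtained by deleting the
last digit of each coordinate. The \emph{double} of $B$ is the array
$\widetilde B_a=B_{a^-}$ of level $\ell+1$. Duplicating all the variables of
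one type squares the conditional probability of the event given the other
variables. Thus $k$ applications of the Cauchy-Schwarz inequality give
\begin{equation}\label{double}
t(\widetilde B)\ \ge\ t(B)^{2^k}.
\end{equation}

We also need two standard facts about box norms \cite{Gowers07}. Let $u$ be a
non-empty typed set. For a bounded measurable function $h$ on $X^u$, define a
function on $X^{u\sqcup u}$ by
\[
\Box h(x^0,x^1)=\prod_{e\in\{0,1\}^u}h\big((x_v^{e_v})_{v\in u}\big).
\]
If $|g_v|\le1$ and $g_v$ does not depend on $x_v$, then one application of the
Cauchy-Schwarz inequality for each $v$ gives
\begin{equation}\label{box}
\Big|\int h\prod_{v\in u}g_v\Big|^{2^{|u|}}\ \le\ \int\Box h .
\end{equation}
Conversely, if the left side vanishes for all such $g_v$, then $\int\Box h=0$.
Indeed, when $x^1$ is fixed, each factor of $\Box h$ with $e\ne0$ omits some
variable $x_v^0$. These arguments use only the axioms of a graded space.

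\subsection{Boundaries and Patterns}

\begin{lem}\label{Switch}
Let $C$ be a pair and $\pi$ a finite partition. There is a set $G$ with
$\mu(G)=\inf_{\rho\in\R}\mu(\partial(C:\pi\vee\rho))$ such that, for every
$\pi$-array $B$ and every pattern $\sigma$ of the same level,
\[
t(B\cap G)>0\quad\text{implies}\quad t(B\cap C^\sigma)>0 .
\]
\end{lem}

\begin{pf}
As $\R$ is closed under joins, the infimum is approached along a refining
sequence $\rho_n$. Let $G=\bigcap_n\partial(C:\pi\vee\rho_n)$. For any
$\rho\in\R$,
\[
G\setminus\partial(C:\pi\vee\rho)\ \subseteq\
\partial(C:\pi\vee\rho_n)\setminus\partial(C:\pi\vee\rho_n\vee\rho),
\]
and the measure of the right side tends to zero. So $G$ lies almost everywhere
in each boundary $\partial(C:\pi\vee\rho)$. Every non-empty cylinder
intersection $R$ is a cell of some $\rho\in\R$. Hence, if $A$ is a union of
cells of $\pi$,
\begin{equation}\label{split}
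\mu(A\cap R\cap G)>0\quad\text{implies}\quad
\mu(A\cap R\cap C^s)>0\ \text{ for }s=0,1.
\end{equation}

Now let $H$ be any array with $t(H)>0$ and with $H_b=B_b\cap G$ for some index
$b$. Write $x=(x_b,w)$, where $w$ lists the remaining variables. For $a\ne b$,
the point $x_a$ omits at least one variable of $x_b$. Therefore
$R(w)=\{x_b:x_a\in H_a\text{ for all }a\ne b\}$ is a cylinder intersection, and
\[
t(H)=\int\mu(B_b\cap R(w)\cap G)\,dw .
\]
By (\ref{split}), the integral stays positive when $G$ is replaced by
$C^{\sigma(b)}$. Starting from $H=B\cap G$, make this replacement at each index
in turn.
\end{pf}

\begin{lem}\label{Witness}
Suppose that $\pi$ is not $\epsilon$-good for $\C$, and let $n\ge1$. There are
$C\in\C$ and a set $G$ with $\mu(G)\ge\epsilon/2$ such that, for every
$\pi$-array $B$ of level at most $n$ and every pattern $\sigma$,
\begin{equation}\label{witness}
t(B\cap G)>1/n\quad\text{implies}\quad t(B\cap C^\sigma)>0 .
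\end{equation}
\end{lem}

\begin{pf}
If (a) fails, this follows at once from Lemma \ref{Switch}. Suppose that (b)
fails for a function $\delta$. For each $M$ choose $C_M\in\C$ such that
$\mu(\partial_{\delta(r)}(C_M:\pi\vee\rho))>\epsilon$ for all $r\le M$ and
$\rho\in\R_r$. Pass to the ultrapower along a non-principal ultrafilter on
$\N$, and let $\pi^*$ be the ultrapower of $\pi$. By Lemma \ref{Transfer},
$\mu^*(\partial([C_M]:\pi^*\vee\rho))\ge\epsilon$ for every $\rho\in\R$. Lemma
\ref{Switch}, applied in the ultrapower, gives a set of measure at least
$\epsilon$, which we may take to be an internal set $[G_M]$. For each
$\pi$-array $B$ and pattern $\sigma$, either $\lim t(B\cap G_M)=0$ or
$\lim t(B\cap C_M^\sigma)>0$, the limits being along the ultrafilter. There are
only finitely many $B$ and $\sigma$ of level at most $n$. Hence $C_M$ and $G_M$
have the required properties for most $M$.
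\end{pf}

\subsection{Returning from the Ultrapower}

Consider the ultrapower of a graded space along a countably incomplete
ultrafilter $\U$ on a set $\Lambda$. A set $A$ or a bounded function $f$ in the
original space gives a constant family, whose ultraproduct we denote by $A^*$
or $f^*$ and call \emph{standard}. The sets $\bigcup_nA_n^*$ and
$(\bigcup_nA_n)^*$ differ by a null set. Hence every set in the $\sigma$-field
generated by the standard sets agrees almost everywhere with a standard set.

Fix a level $\ell$ and write $V=V_\ell$, $\Gamma=\Gamma_\ell$ and
$\PP=\mu_V^*$. For $W\subseteq V$, let $\F_W$ be the pull-back of $\sigS_W^*$
to $(X^*)^V$, and let $\A_W\subseteq\F_W$ be generated by the pull-backs of the
standard sets. A \emph{face} is a non-empty set $u\subseteq V$ with at most one
element of each type. Its type is the set of types that occur in it. Define
\[
\D_u=\A_u\vee\bigvee_{v\in u}\F_{u\setminus\{v\}},
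\qquad
\D_u^+=\A_V\vee\bigvee_{v\in u}\F_{V\setminus\{v\}} .
\]

\begin{lem}\label{CI}
If $u$ is a face and $f$ is bounded and $\F_u$-measurable, then
$\E(f\mid\D_u^+)=\E(f\mid\D_u)$.
\end{lem}

\begin{pf}
After subtracting $\E(f\mid\D_u)$ we may assume that it is zero. Regard $f$ as
a function on $(X^*)^u$ and write $f=[f_\lambda]$ almost everywhere. Let $\Psi$
be the weak limit along $\U$ of the functions $\Box f_\lambda$ in
$L_2(\mu_{u\sqcup u})$. Then $\int(\Box f)\,\theta^*=\int\Psi\,\theta$ for
every bounded measurable $\theta$ on $X^{u\sqcup u}$.

Fix an index $\kappa\in\Lambda$. If $g_v$ is a bounded measurable function on
$(X^*)^u$ that does not depend on $x_v$, then $f_\kappa^*\prod_vg_v$ is
$\D_u$-measurable, and so it is orthogonal to $f$. By the converse to
(\ref{box}),
\[
\int\Psi\,\Box f_\kappa\ =\ \int\Box(f f_\kappa^*)\ =\ 0 .
\]
Taking the limit in $\kappa$ along $\U$ gives $\int\Psi^2=0$.

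Now let $\phi$ be the indicator of a measurable subset of $X^V$, and for
$v\in u$ let $g_v$ be the indicator of a set in $\F_{V\setminus\{v\}}$. Put
$\Phi=\int\Box(\phi(\cdot,w))\,d\mu_{V\setminus u}(w)$, a bounded function on
$X^{u\sqcup u}$. Apply (\ref{box}) to $f\,\phi^*(\cdot,w)$ for each
$w\in(X^*)^{V\setminus u}$ and integrate over $w$. By Jensen's inequality and
Fubini's theorem,
\[
\Big|\E\Big(f\phi^*\prod_{v\in u}g_v\Big)\Big|^{2^{|u|}}
\ \le\ \int(\Box f)\,\Phi^*\ =\ \int\Psi\,\Phi\ =\ 0 .
\]
The sets with indicators $\phi^*\prod_vg_v$ are closed under intersection and
generate $\D_u^+$. Hence $\E(f\mid\D_u^+)=0$.
\end{pf}

\begin{lem}\label{Key}
Let $H=(H_a)_{a\in\Gamma}$ be an array in the ultrapower with $\PP(\ev{H})>0$.
There is an array $S$ in the original space with $t(S)>0$ such that, for every
$Y\in\A_V$,
\[
\PP(Y\cap\ev{S}^*)>0\quad\text{implies}\quad\PP(Y\cap\ev{H})>0 .
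\]
\end{lem}

\begin{pf}
List the non-empty subsets of $[k]$ as $I_1,\ldots,I_N$, in order of
non-decreasing size. Let $\HH_j$ be the $\sigma$-field on $\Omega^*$ generated
by the standard sets and by the pull-backs of
$\sigS^*_{I_1},\ldots,\sigS^*_{I_j}$. Thus $\HH_0$ is generated by the standard
sets and $\HH_N=\sigS^*$. On $(X^*)^V$, let $\K_j$ be generated by $\A_V$ and
by the fields $\F_u$ for the faces $u$ of types $I_1,\ldots,I_j$. The pull-back
of $\HH_j$ under any map $x\mapsto x_a$ is contained in $\K_j$.

\medskip\noindent
{\bf Claim.} {\it Let $j\ge1$, and let $H$ be an array with entries in $\HH_j$
and $\PP(\ev{H})>0$. There is an array $H'$ with entries in $\HH_{j-1}$ and
$\PP(\ev{H'})>0$ such that $\PP(\ev{H}\mid\K_{j-1})>0$ almost surely on
$\ev{H'}$.}

\medskip

Granting the claim, start with $H^{(N)}=H$ and obtain
$H^{(N-1)},\ldots,H^{(0)}$ in turn. Choose $S_a$ so that $S_a^*=H_a^{(0)}$
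almost everywhere. If $Y\in\A_V$, then $Y\cap\ev{H^{(j-1)}}$ belongs to
$\K_{j-1}$. If this event has positive probability, then so does
$Y\cap\ev{H^{(j)}}$. The lemma follows by induction on $j$.

To prove the claim, write $I=I_j$, $\HH=\HH_{j-1}$ and $\K=\K_{j-1}$. Below,
$u$ and $u'$ range over the faces of type $I$, and $u(a)$ is the face of this
type contained in $a$. Put $\K^u=\K\vee\bigvee_{u'\ne u}\F_{u'}$. The non-empty
proper subsets of $I$ precede $I$ in the list, and $u$ is the only face
containing $u$ whose type is among $I_1,\ldots,I_j$. Consequently
$\D_u\subseteq\K\subseteq\K^u\subseteq\D_u^+$. We deduce that, for every
bounded $\HH_j$-measurable function $h$,
\begin{equation}\label{cond}
\E\big(h(x_a)\mid\K^{u(a)}\big)\ =\ \E(h\mid\HH)(x_a).
\end{equation}
The pull-back of $\HH$ under $x\mapsto x_a$ lies between $\D_{u(a)}$ and $\K$,
so it suffices to show that the left side is measurable for this pull-back.
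Lemma \ref{CI} shows this when $h=h_1h_2$, where $h_1$ is $\HH$-measurable and
$h_2$ depends only on the coordinates in $I$. The monotone class theorem gives
the general case.

Each $H_a$ lies in the $\sigma$-field generated by $\HH$ and countably many
sets that depend only on the coordinates in $I$. By the martingale convergence
theorem, there are refining finite partitions $\Q_n$ of $\Omega^*$ into such
sets for which $\mu^*(H_a\mid\HH\vee\Q_n)\to1_{H_a}$ almost everywhere, for
every $a$. Let $\eta=1/|\Gamma|$. Since $\PP(\ev{H})>0$, we can choose $n$, and
then cells $Q_u\in\Q_n$, so that with positive probability
\begin{equation}\label{dense}
x_a\in Q_{u(a)}\quad\text{and}\quad
\mu^*(H_a\mid\HH\vee\Q_n)(x_a)>1-\eta\qquad\text{for all }a .
\end{equation}
Define
\[
p_u=\mu^*(Q_u\mid\HH),\qquad q_a=\mu^*(Q_{u(a)}\setminus H_a\mid\HH),
\qquad H_a'=\{q_a<\eta\,p_{u(a)}\}\in\HH .
\]
Almost everywhere on $Q_{u(a)}$ we have $p_{u(a)}>0$ and
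$\mu^*(H_a\mid\HH\vee\Q_n)=1-q_a/p_{u(a)}$. Thus (\ref{dense}) shows that
$\PP(\ev{H'})>0$.

Let $Z_u$ be the indicator of the event $\{x_a\in Q_u\}$, where $u(a)=u$. It
does not depend on the choice of $a$, and it is $\F_u$-measurable. By
(\ref{cond}), the variable $P_u=\E(Z_u\mid\K^u)$ equals $p_u(x_a)$ for each
such $a$, and in particular it is $\K$-measurable. The variables $Z_{u'}$ with
$u'\ne u$ are $\K^u$-measurable. Conditioning on the fields $\K^u$ one at a
time therefore gives
\[
\E\Big(\prod_uZ_u\,\Big|\,\K\Big)=\prod_uP_u,
\qquad
\E\Big(1_{\{x_a\notin H_a\}}\prod_uZ_u\,\Big|\,\K\Big)
=q_a(x_a)\prod_{u\ne u(a)}P_u .
\]
For the second identity, condition first on $\K^{u(a)}$ and apply (\ref{cond})
to the indicator of $Q_{u(a)}\setminus H_a$. A union bound now yields
\[
\PP(\ev{H}\mid\K)\ \ge\ \prod_uP_u\ -\
\sum_{a\in\Gamma}q_a(x_a)\prod_{u\ne u(a)}P_u .
\]
Almost surely on $\ev{H'}$ we have $0\le q_a(x_a)<P_{u(a)}/|\Gamma|$ for all
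$a$. There every $P_u$ is positive, and so is the right side. This proves the
claim.
\end{pf}

\subsection{Proof of Theorem \ref{General}}

Suppose that for some $\epsilon>0$ no partition is $\epsilon$-good for $\C$.
Let $\Lambda$ be the set of all $\lambda=(\pi,n)$, where $\pi$ is a finite
measurable partition and $n\ge1$, directed by refinement in $\pi$ and increase
in $n$. Let $\U$ be an ultrafilter containing every tail
$\{\lambda:\lambda\ge\lambda_0\}$. It is countably incomplete, as it contains
$\{(\pi,n):n\ge m\}$ for every $m$. For each $\lambda$ take $C_\lambda$ and
$G_\lambda$ from Lemma \ref{Witness}. Put
\[
L(B)=\lim_\U t(B\cap G_\lambda),
\]
and call an array $B$ \emph{live} if $L(B)>0$. A live array has $t(B)>0$, and
by (\ref{double}) its double is live.

\medskip\noindent
{\bf Imposing a pattern.}
We show that if $B$ is live and $\sigma$ is a pattern of the same level $\ell$,
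then $B\cap C^\sigma$ is live for some $C\in\C$. Apply Lemma \ref{Key} to the
array $H_a=B_a^*\cap[G_\lambda]$, whose probability is $L(B)$, and let $S$ be
the resulting array. The event $(\ev{S}\setminus\ev{B})^*$ is contained in
$\ev{S}^*$ and is disjoint from $\ev{H}$, so it is null. Replacing $S$ by
$S\cap B$, we may therefore assume that $S\subseteq B$. Taking $Y=\ev{S'}^*$ in
the lemma shows that
\begin{equation}\label{hered}
\text{every array }S'\subseteq S\text{ with }t(S')>0\text{ is live.}
\end{equation}
In particular $S$ is live. Hence for $\U$-most $\lambda=(\pi,n)$ we have
$n\ge\ell$ and $t(S\cap G_\lambda)>1/n$, and $S$ is a $\pi$-array. For any such
$\lambda$, (\ref{witness}) gives $t(S\cap C_\lambda^\sigma)>0$. By
(\ref{hered}) the array $S\cap C_\lambda^\sigma$ is live, and so is the larger
array $B\cap C_\lambda^\sigma$.

\medskip\noindent
{\bf Successive stages.}
Let patterns $\sigma_\ell:\Gamma_\ell\to\{0,1\}$, $\ell\ge1$, be prescribed.
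Let $B^0$ be the array of level $0$ whose only entry is $\Omega$. It is live
because $\mu(G_\lambda)\ge\epsilon/2$. Given a live array $B^{\ell-1}$ of level
$\ell-1$, double it and impose $\sigma_\ell$. This produces $C_\ell\in\C$ and a
live array $B^\ell$ with
\begin{equation}\label{nest}
B^\ell_a\ \subseteq\ B^{\ell-1}_{a^-}\cap C_\ell^{\sigma_\ell(a)}
\qquad\text{for all }a\in\Gamma_\ell .
\end{equation}
We are free to replace $B^\ell$ by a smaller live array before going on.

\medskip\noindent
{\bf Construction of shattered boxes.}
Fix $m$ and list the subsets of $\Gamma_m$ as $E_1,\ldots,E_J$. For
$1\le j\le J$, let $\sigma_{m+j}(a)=1$ exactly when the truncation of $a$ to
$m$ digits lies in $E_j$. The other patterns are arbitrary. As $t(B^{m+J})>0$,
there is a point $x\in\ev{B^{m+J}}$. For $w\in\{0,1\}^m$ let $y_{i,w}$ be the
coordinate of $x$ indexed by $(i,w0\cdots0)$. By (\ref{nest}), the point
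$y_a=(y_{1,a_1},\ldots,y_{k,a_k})$ lies in $C_{m+j}^1$ if $a\in E_j$, and in
$C_{m+j}^0$ otherwise. In particular the points $y_a$, $a\in\Gamma_m$, are
distinct, and they form a shattered box of side $2^m$. Since $m$ was arbitrary,
$\dim_k(\C)=\infty$. This proves Theorem \ref{General}, and with it Theorem
\ref{Main}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{Exact}}

Write $T=\{0,1\}^{\N}$, and fix a compatible metric on each $X_i$.

\medskip\noindent
{\bf (i) implies (ii).}
Apply (b) with $\delta$ constant and equal to $\epsilon<1$. The union of the
cells of $\pi\vee\rho$ on which $C$ has density greater than $1/2$ differs from
$C$ by a set of measure at most $2\epsilon$.

\medskip\noindent
{\bf (ii) implies (iii).}
Suppose that $\C$ shatters a Cantor box. Identify each factor of the box with
$T$, and let $\mu_i$ be the fair coin measure on it. We use the generalized
inner product of Babai, Nisan and Szegedy \cite{BNS92},
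\[
f_n(\omega)=\prod_{j=n+1}^{2n}(-1)^{\omega_{1,j}\cdots\omega_{k,j}},
\]
and choose $C_n\in\C$ whose trace on the box is $\{f_n=1\}$. The $j$th factor
contributes $(-1)^{\prod_i(\omega^0_{i,j}+\omega^1_{i,j})}$ to $\Box f_n$, so
$\int\Box f_n=(1-2^{1-k})^n$. Suppose that $A$ depends only on the first $n$
digits of each coordinate. Conditioning on these digits and using (\ref{box}),
we obtain $|\int_{A\cap R}f_n\,d\mu|\le(1-2^{1-k})^{n/2^k}$ for every cylinder
intersection $R$. Approximation by clopen sets then shows that
$\sup_R|\int_{A\cap R}f_n\,d\mu|\to0$ for each Borel set $A$. Now fix $\pi$ and
$M$. If $\rho\in\R_M$ and $O$ is a union of cells of $\pi\vee\rho$, then
\[
1-2\mu(C_n\triangle O)\ =\ \int f_n\,(2\cdot1_O-1)\,d\mu\ \le\
M^k\sum_{A\in\pi}\sup_R\Big|\int_{A\cap R}f_n\,d\mu\Big| .
\]
The right side tends to zero, so (ii) fails with $\epsilon=1/4$.

\medskip\noindent
{\bf (iii) implies (i).}
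Suppose that $\C$ is not $k$-approximable under some product measure $\mu$.
List all the clopen subsets of $T^k$ as $E_1,E_2,\ldots$, with repetitions, so
that $E_\ell$ depends only on the first $\ell$ digits of each coordinate. Run
the construction above with $\sigma_\ell$ equal to the indicator of $E_\ell$.

At each stage we shrink $B^\ell$ twice. First, since
$|L(B)-L(B')|\le\sum_a\mu(B_a\triangle B_a')$ and $\mu$ is inner regular, we
may take its entries to be compact. Second, cover the projection of
$\bigcup_aB^\ell_a$ to each $X_i$ by finitely many closed sets of diameter at
most $2^{-\ell}$. Each choice of a covering set $K^\ell_{i,w}$ for every
$(i,w)\in V_\ell$ gives an array with entries
$B_a^\ell\cap\prod_iK^\ell_{i,a_i}$. The events of these finitely many arrays
cover $\ev{B^\ell}$, so one of the arrays is live. We keep that one.

For $\omega\in T^k$, let $\omega|\ell\in\Gamma_\ell$ be its truncation. The
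sets $B^\ell_{\omega|\ell}$, $\ell\ge1$, are non-empty, compact and nested, and
their diameters tend to zero. They therefore meet in a single point
$\varphi(\omega)$. The $i$th coordinate of this point lies in
$K^\ell_{i,\omega_i|\ell}$ for every $\ell$, so it is a continuous function
$\varphi_i(\omega_i)$ of $\omega_i$ alone. By (\ref{nest}),
$\varphi^{-1}(C_\ell)=E_\ell$ for every $\ell$. As clopen sets separate points,
$\varphi$ is injective. Hence each $\varphi_i$ is a homeomorphism onto its
image, and $\C$ shatters the Cantor box $\prod_i\varphi_i(T)$.
\hfill$\blacksquare$

\bigskip\noindent
{\bf Remark:}
In (a) one cannot require $\rho\in\R_r$ with $r$ independent of $C$, whatever
$\pi$ may be. The example uses finite projective planes, as do the lower bounds
in \cite{AHW87} and \cite[Proposition 1.7]{vH13}. Let $\mu$ be Lebesgue measure
on $[0,1)^2$. For a prime $q$, divide each factor into $q^2+q+1$ equal
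intervals. Label those of the first factor by the points, and those of the
second by the lines, of the projective plane over the field with $q$ elements.
Let $C$ be the union of the squares labeled by incident pairs, and let $\C$
consist of these sets for all $q$ and all labelings. Lines do not shatter three
points, so $\dim_2(\C)\le7$. Put $\nu_C=\mu(\cdot\mid C)$. The incidence matrix
has singular value $q+1$ on the constant vectors and $\sqrt q$ on their
orthogonal complement. It follows that $|\nu_C(R)-\mu(R)|\le q^{-1/2}$ for
every measurable rectangle $R$.

Fix $\pi$, $r$ and $\tau>0$. Approximate each $A\in\pi$ by a finite disjoint
union $A'$ of rectangles, so that $Z=\bigcup_A(A\triangle A')$ has measure at
most $\tau$. The average of $\nu_C$ over all labelings is $\mu$, so for each
$q$ some labeling has $\nu_C(Z)\le\tau$. For large $q$, this set $C$ satisfies
$\mu(C)\le\tau$ and $|\nu_C(A\cap R)-\mu(A\cap R)|\le3\tau$ for all $A\in\pi$
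and all rectangles $R$. Thus every cell of $\pi\vee\rho$ of measure greater
than $3\tau$ lies in the boundary of $C$, and
\[
\mu(\partial(C:\pi\vee\rho))\ \ge\ 1-3\tau|\pi|r^2
\qquad\text{for all }\rho\in\R_r .
\]
The right side tends to $1$ as $\tau\to0$.

\end{document}
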